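\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,lmodern}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{ex}{\textbf{Example}}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Vp}{\mathbb{V}}
\newcommand{\Vt}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\br}[1]{\big\langle #1\big\rangle}
\renewcommand{\epsilon}{\varepsilon}
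\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{\textbf{A many-to-one inequality for the optimal stopping of branching populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the optimal stopping of a whole branching population, started from one individual and with a discounted additive reward, to the optimal stopping of its tagged lineage. The first value never exceeds the second. For two families of models, we determine exactly when they are within a constant factor of each other, uniformly over all continuous non-negative rewards. The first family consists of supercritical translation-invariant populations in $\RR^d$, with bounded offspring numbers, exponential moments and a non-degeneracy assumption. For discount rates above the Malthusian rate, the comparison holds if and only if the discount rate exceeds an explicit freezing threshold, equal to twice the branching rate for branching Brownian motion. The second family consists of cells growing exponentially at rate $r$ and dividing in halves at rate $x^\alpha$, $\alpha>0$. For discount rates $q\geq r$, the comparison holds if and only if $q>r$. Above the thresholds, we turn the solution of the one-individual problem into a stopping time for the population that earns a fixed fraction of the optimal value.
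\end{abstract}

\tableofcontents

\section{Introduction}

A population whose individuals carry a trait, such as a size or a protein content, is naturally described by a point measure. When traits evolve deterministically between branching events, one obtains a measure-valued piecewise deterministic Markov process (PDMP). The state space is infinite-dimensional, but the mean of an additive functional at a fixed time can be computed from a single tagged lineage, through a many-to-one formula \cite{Cl17,DHKR15,HR17}.

Cloez, de Saporta and Joubaud \cite{CSJ} asked whether this reduction survives when the time is chosen by a controller. They established dynamic programming equations for the optimal stopping of measure-valued PDMPs and pointed out that these are numerically intractable. They also computed an example of cell division in which the population and a tagged cell have different values. This rules out an identity, but it does not say whether the tagged lineage is a usable substitute for the population. We answer this question for their model and for translation-invariant populations in any dimension.

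Let $\Vp(x,f)$ be the best expected reward when the population issued from an individual of trait $x$ is stopped at one common time $\tau$, and each living individual of trait $y$ pays $e^{-q\tau}f(y)$. Let $\Vt(x,f)$ be the value of the corresponding problem for the tagged lineage. One always has $\Vp\leq\Vt$. We say that the \emph{many-to-one inequality} holds at $x$ if there is a finite constant $C$ such that
\begin{equation}\label{eq:mto}
C^{-1}\,\Vt(x,f)\leq\Vp(x,f)\leq\Vt(x,f)\qquad\text{for all continuous }f\geq0 .
\end{equation}
The problem $\Vt$ amounts to stopping each of exponentially many lineages at its own best time. Inequality \eqref{eq:mto} says that a single time does as well up to a constant, whatever the shape of the reward.

Our main result, Theorem \ref{th:hom}, concerns supercritical translation-invariant populations in $\RR^d$ with bounded offspring numbers, exponential moments and a non-degeneracy condition (Assumption \ref{as:hom}). Let $\kappa$ be the cumulant of the population. For $q>\kappa(0)$, we prove that \eqref{eq:mto} holds if and only if
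\begin{equation}\label{eq:qc}
q>q_c:=\sup\{\kappa(\theta);\ \theta\in\RR^d,\ \theta\cdot\nabla\kappa(\theta)\leq\kappa(\theta)\}.
\end{equation}
The constraint in \eqref{eq:qc} is the one that governs the degeneracy of additive martingales \cite{Big77} and the freezing of polymers on trees \cite{DS88}. When $\kappa(0)<q<q_c$, there are targets at distance $L$ for which the population loses a factor of exact order $\sqrt L$. Our second result, Theorem \ref{th:cell}, concerns the model of \cite{CSJ}, with growth rate $r$ and division rate $x^\alpha$, $\alpha>0$. For $q\geq r$, inequality \eqref{eq:mto} holds if and only if $q>r$. The discount $q=r$ used in \cite{CSJ} is thus exactly critical, and at this value the ratio $\Vt/\Vp$ is unbounded.

Earlier reductions to one individual concern stopping lines, for which each lineage has its own stopping time. Kyprianou and Pardo \cite{KP} reduce such a problem for fragmentations to the tagged fragment, and Kharroubi and Ocello \cite{KO} treat branching diffusions with multiplicative rewards. For a common stopping time, Christensen and Irle \cite{CI} solve problems for sums of independent processes under a monotonicity condition. For a single distant target on the line, the positive half of \eqref{eq:qc} is in the spirit of the theorem of Chauvin and Rouault \cite{CR88}, by which the probability of a very fast particle is comparable to the mean number of such particles. We know of no earlier comparison that is uniform in the reward. Uniformity is the main difficulty, since the stopping region is arbitrary and nothing is known about a lineage conditioned to enter it at a given point. Example \ref{ex:fail} shows that for a general branching process, \eqref{eq:mto} may fail at every discount rate above the Malthusian one.

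We avoid stopping regions by replacing the optimal time of the tagged lineage with a stopping \emph{rate} that depends only on the current trait. The only property of this rate that we keep is the elementary half of Rost's description of stopping distributions \cite{Rost}. We then slow the rate down to limit the competition between individuals, as in online contention resolution \cite{FSZ}. The key estimate, Lemma \ref{lem:shadow}, shows that the relatives of a lineage are unlikely to stop the population before it does. It rests on Green function bounds of Ney--Spitzer type \cite{NS66}. The negative half of Theorem \ref{th:hom} uses the link between overlap and free energy known for directed polymers \cite{CH02,CSY03}.

Section \ref{sec:models} describes the models. Section \ref{sec:stop} defines the two stopping problems and gives a general criterion for \eqref{eq:mto}. Section \ref{sec:hom} treats translation-invariant populations, and Section \ref{sec:cell} the cell division model.

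\section{Branching populations and their tagged lineage}\label{sec:models}

In this section we fix the general framework and then present the two families of models.

\subsection{Notation}

Traits belong to a Polish space $E$. For a measure $\zeta$ and a function $f\geq0$ we write $\zeta f=\int f\,d\zeta$. Inequalities between measures hold set by set. For a measure $\mu$ on $\RR^d$, we set $\hat\mu(\theta)=\int e^{\theta\cdot y}\mu(dy)$. The letters $c$ and $C$ denote positive finite constants that may change from line to line.

Individuals are labelled by Ulam--Harris words. We write $|u|$ for the generation of $u$ and $u_j$ for its ancestor of generation $j$. An individual counts as its own ancestor and its own descendant, and the \emph{family} of $u$ is the set of its descendants. Individual $u$ is born at time $T_u$ with trait $Z_u$. The set of individuals alive at time $t$ is $\UU_t$. For $u\in\UU_t$ and $s\leq t$, $Y^u_s$ is the trait at time $s$ of the ancestor of $u$ alive at that time.

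\subsection{Population and many-to-one formula}

During its life, an individual moves as a Markov process with continuous paths. It dies at a rate depending on its trait and is replaced by at most $\nu$ children, where $\nu\geq2$ is fixed. Given their birth traits, the children found independent families. We assume that there is no explosion and set
\[
X_t=\sum_{u\in\UU_t}\delta_{Y^u_t}.
\]
Under $\PP_x$, the population starts from one individual of trait $x$. We denote by $(\FF_t)$ the filtration of the labelled population. If the motion is deterministic, $X$ is a measure-valued PDMP as in \cite{CSJ}.

\begin{assu}\label{as:mto}
There are $\beta\in\RR$, a continuous function $h>0$ and a right-continuous strong Markov process $\chi$, the tagged lineage, such that for all $x$, $t$ and all measurable $F\geq0$,
\[
\EE_x\Big[\sum_{u\in\UU_t}F(Y^u_s,\,s\leq t)\Big]=h(x)e^{\beta t}\,\EE_x\Big[\frac{F(\chi_s,\,s\leq t)}{h(\chi_t)}\Big].
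\]
\end{assu}

This is the classical many-to-one formula, with Malthusian rate $\beta$. It holds for both models below, see \cite{Cl17,DHKR15,HR17}.

\subsection{Homogeneous populations}\label{sec:homdef}

Take $E=\RR^d$. An individual moves with the increments of $\ell_t=vt+A\mathsf B_t$, where $v\in\RR^d$, $\mathsf B$ is a standard Brownian motion and $A$ is a matrix. The case $A=0$ is that of PDMPs. An individual dies at a constant rate $b>0$. If it dies at $z$, its children are born at the points $z+D_i$, where $(D_i)$ is an independent copy of a fixed point process with at most $\nu$ atoms. Set
\[
\Pi=\EE\sum_i\delta_{D_i},\qquad \psi(\theta)=v\cdot\theta+\tfrac12|A^{\top}\theta|^2,\qquad \kappa(\theta)=\psi(\theta)+b\big(\hat\Pi(\theta)-1\big).
\]

\begin{assu}\label{as:hom}
\begin{enumerate}
\item[(a)] $\hat\Pi$ is finite on $\RR^d$, and $\kappa(0)>0$.
\item[(b)] $\kappa(\theta)\to\infty$ as $|\theta|\to\infty$.
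\item[(c)] For some $n\geq1$, the measure $\EE_0\sum_{|u|=n}\delta_{Z_u}$ has a bounded density.
\end{enumerate}
\end{assu}

Condition (b) says that traits can move in every direction. Condition (c) holds if $d=1$ and $v\neq0$, if $A$ is invertible, or if $\Pi$ has a bounded density. The mean measure $M_t=\EE_0[X_t]$ satisfies $\hat M_t=e^{t\kappa}$. Assumption \ref{as:mto} holds with $h=1$, $\beta=\kappa(0)$, and $\chi$ the L\'evy process with Laplace exponent $\kappa-\beta$. We define $q_c\in(\beta,\infty]$ by \eqref{eq:qc}.

\begin{ex}
For binary branching Brownian motion, $\kappa(\theta)=b+|\theta|^2/2$. Hence $\beta=b$ and $q_c=2b$ in every dimension.
\end{ex}

\begin{ex}
Let cells grow exponentially at rate $r>0$ and divide in halves at the constant rate $b$. With the logarithm of the size as trait, $\kappa(\theta)=r\theta+b(2^{1-\theta}-1)$. If $s_-$ and $s_+$ are the two roots of $e^s=2(1+s)$, then
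\[
q_c=\max_{s\in\{s_-,s_+\}}\Big(\frac{rs}{\log2}-\frac{bs}{1+s}\Big)\approx\max(3.31\,b-1.11\,r,\ 2.42\,r-0.63\,b).
\]
\end{ex}

\subsection{Cell division model}\label{sec:celldef}

Take $E=(0,\infty)$ and fix $r,\alpha>0$. Sizes grow exponentially at rate $r$, and a cell of size $y$ divides into two cells of size $y/2$ at rate $y^\alpha$. This is the example studied in \cite{CSJ}. Assumption \ref{as:mto} holds with $h(y)=y$ and $\beta=r$. The tagged cell $\chi$ follows a uniformly chosen daughter at each division.

\section{Optimal stopping problems}\label{sec:stop}

We now define the two value functions. We then construct a family of stopping times for the population from the solution of the tagged problem. Only Assumption \ref{as:mto} is used in this section.

\subsection{Value functions}

A \emph{reward} is a continuous function $f:E\to[0,\infty)$. For a discount rate $q\geq\beta$, set
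\[
\Vp(x,f)=\sup_\tau\EE_x\big[e^{-q\tau}X_\tau f\big],\qquad
\Vt(x,f)=h(x)\sup_\sigma\EE_x\Big[e^{-(q-\beta)\sigma}\frac{f(\chi_\sigma)}{h(\chi_\sigma)}\Big].
\]
Here $\tau$ and $\sigma$ range over the stopping times of the population and of $\chi$, and an infinite time earns nothing. By monotone convergence, $\Vp$ is the limit as $N\to\infty$ of the values with horizon at the $N$-th jump considered in \cite{CSJ}.

\begin{prop}\label{prop:upper}
One has $\Vp\leq\Vt$. The value $\Vp$ is the same whether the controller observes only $X$, or also the labels and an independent source of randomness.
\end{prop}

\begin{proof}
Round stopping times up to a fine grid. By right-continuity and Fatou's lemma, it is enough to consider times in $\{0,\epsilon,\dots,n\epsilon\}\cup\{\infty\}$. By backward induction, the two values on this grid are $V_n(\delta_x)$ and $v_n(x)$, where $V_0(\zeta)=\zeta f$, $v_0=f$ and
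\[
V_{k+1}(\zeta)=\zeta f\vee e^{-q\epsilon}\EE_\zeta[V_k(X_\epsilon)],\qquad v_{k+1}(y)=f(y)\vee e^{-q\epsilon}\EE_y[X_\epsilon v_k].
\]
The first recursion involves only the Markov process $X$, which gives the second claim. A maximum of sums is at most the sum of the maxima, so $V_k(\zeta)\leq\zeta v_k$ by induction.
\end{proof}

In the numerical example of \cite{CSJ} the population has the larger value. There is no contradiction: the horizon there is one jump, and the tagged reward does not carry the weight $h(x)/h(\chi_\sigma)$. The next example shows that no reverse inequality holds in general.

\begin{ex}\label{ex:fail}
Let every individual split in two at rate $1$, so that $h=1$ and $\beta=1$. A stem of level $k$ gives a stem and a prize, both of level $k+1$. All descendants of a prize, other than itself, are of a neutral type. Start from a stem of level $0$. Let $f=(1+q)^k$ on prizes of level $k\leq K$, and $f=0$ elsewhere. Stopping the tagged lineage when it becomes a prize gives $\Vt\geq K$. If $N_t$ is the level of the stem, then $X_tf\leq(1+q)^{N_t+1}/q$. Since $e^{-qt}(1+q)^{N_t}$ is a martingale, $\Vp\leq(1+q)/q$. Hence \eqref{eq:mto} fails for every $q\geq\beta$.
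\end{ex}

\subsection{Admissible stopping rates}

Let $q>\beta$ and fix the initial trait $x$. For a non-negative random functional $F=F(u,t)$, define a measure on $E$ by
\[
\br{F}(dy)=\EE_x\int_0^\infty e^{-qt}\sum_{u\in\UU_t}F(u,t)\,\one_{\{Y^u_t\in dy\}}\,dt .
\]
The \emph{Green measure} is $G=G(x,\cdot)=\br{1}$. It is $\sigma$-finite because $Gh=h(x)/(q-\beta)$. The measure $\br F$ is unchanged if $F(u,t)$ is replaced by its conditional expectation given the \emph{lineage} of $u$, that is, the lives and the offspring of the ancestors of $u$.

A bounded Borel function $\rho\geq0$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
\Big\langle\int_0^t\rho(Y^u_s)\,ds\Big\rangle=\int G(x,dz)\rho(z)G(z,\cdot)\ \leq\ G(x,\cdot).
\end{equation}
The equality in \eqref{eq:adm} is the branching property. The inequality says that a lineage, conditioned on its final trait, has accumulated on average at most one unit of the rate $\rho$.

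\begin{lem}\label{lem:adm}
For every reward $f$, one has $\Vt(x,f)\leq\sup\{G(\rho f);\ \rho\text{ admissible}\}$.
\end{lem}

\begin{proof}
Let $\sigma$ be a stopping time of $\chi$ and set $\sigma_k=\sigma+\ee/k$, where $\ee$ is an independent standard exponential variable. Define the measure $\lambda_k$ by
\[
\lambda_k\varphi=h(x)\EE_x\big[e^{-(q-\beta)\sigma_k}(\varphi/h)(\chi_{\sigma_k})\big]
=h(x)\EE_x\int_\sigma^\infty ke^{-k(t-\sigma)}e^{-(q-\beta)t}(\varphi/h)(\chi_t)\,dt .
\]
Then $\lambda_k\leq kG$, so $\lambda_k=\rho_kG$ with $0\leq\rho_k\leq k$. By the strong Markov property,
\[
\int\lambda_k(dz)G(z,\cdot)\varphi=h(x)\EE_x\int_{\sigma_k}^\infty e^{-(q-\beta)t}(\varphi/h)(\chi_t)\,dt\leq G\varphi .
\]
Hence $\rho_k$ is admissible. By Fatou's lemma, $\liminf_k\lambda_kf$ is at least the expected reward of $\sigma$.
\end{proof}

\subsection{Family of stopping times}

A \emph{watching rule} is a progressively measurable subset $\WW_t\subset\UU_t$, which may use independent randomness. Given such a rule, an admissible $\rho$ and a constant $B>0$, set
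\begin{equation}\label{eq:tau}
\Lambda_t=\int_0^t\sum_{y\in\{Y^w_s;\ w\in\WW_s\}}\rho(y)\,ds,\qquad \tau=\inf\{t;\ \Lambda_t\geq B\ee\},
\end{equation}
where $\ee$ is an independent standard exponential variable. In words, each distinct trait $y$ of a watched individual stops the whole population at rate $\rho(y)/B$.

\begin{prop}\label{prop:crit}
Suppose that there are a watching rule and constants $c_*,B>0$ such that, for every admissible $\rho$,
\begin{equation}\label{eq:crit}
\br{\one_{\{u\in\WW_t,\ \Lambda_t\leq B\}}}\geq c_*G .
\end{equation}
Then $\EE_x[e^{-q\tau}X_\tau f]\geq\frac{c_*}{eB}G(\rho f)$ for every reward $f$, and \eqref{eq:mto} holds at $x$ with $C=eB/c_*$.
\end{prop}

\begin{proof}
One has $X_tf\,d\Lambda_t\geq\sum_{u\in\WW_t}(\rho f)(Y^u_t)\,dt$. Integrating over $\ee$ gives
\[
\EE_x[e^{-q\tau}X_\tau f]=\frac1B\,\EE_x\int_0^\infty e^{-qt}e^{-\Lambda_t/B}X_tf\,d\Lambda_t
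\geq\frac1{eB}\br{\one_{\{u\in\WW_t,\ \Lambda_t\leq B\}}}(\rho f).
\]
Lemma \ref{lem:adm} and Proposition \ref{prop:upper} complete the proof.
\end{proof}

Condition \eqref{eq:crit} no longer involves the reward. It remains to decide whom to watch.

\section{Comparison for homogeneous populations}\label{sec:hom}

In this section Assumption \ref{as:hom} holds and $q>\beta$. By translation invariance we take $x=0$. We first estimate the Green measure. We then verify \eqref{eq:crit} for $q>q_c$, and study distant targets for $q\leq q_c$. Constants may depend on the model and on $q$, but never on $f$ or $\rho$.

\subsection{Green measure}

The contribution of the initial individual to $G$ is $G_0(dy)=\int_0^\infty e^{-(q+b)t}\PP(\ell_t\in dy)\,dt$. With $\mu=b\,G_0*\Pi$, one has
\[
\mu^{*n}=\EE_0\sum_{|u|=n}e^{-qT_u}\delta_{Z_u},\qquad G=\sum_{n\geq0}\mu^{*n}*G_0 .
\]
On the open convex set $\mathcal O=\{\psi<q+b\}$, the transforms $\hat G_0$ and $\hat\mu$ are finite, and
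\[
\hat\mu=1+\frac{\kappa-q}{q+b-\psi}.
\]
The set $\CC=\{\kappa\leq q\}$ is a compact convex subset of $\mathcal O$ with $0$ in its interior. Its boundary is $\partial\CC=\{\kappa=q\}$, and by convexity $\theta\cdot\nabla\kappa(\theta)\geq q-\beta>0$ on $\partial\CC$. By (c), a convolution power of $\mu$ has a bounded density. Hence $\log\hat\mu$ is strictly convex, and $\partial\CC$ contains no segment. Set
\[
H(y)=\max_{\theta\in\CC}\theta\cdot y,\qquad \gamma(y)=(1+|y|)^{-(d-1)/2}e^{-H(y)} .
\]
The function $H$ is subadditive and $c|y|\leq H(y)\leq C|y|$. For $y\neq0$, the maximum is attained at a unique point $\theta(y)\in\partial\CC$. This point is a continuous function of $y/|y|$, and $y$ is a positive multiple of $\nabla\hat\mu(\theta(y))$. We let $\theta(0)$ be any point of $\partial\CC$. Since $H(y-z)\geq H(y)-\theta(y)\cdot z$, one has
\begin{equation}\label{eq:shift}
\gamma(y-z)\leq(1+|z|)^de^{\theta(y)\cdot z}\gamma(y),\qquad\text{and hence}\qquad e^{-C|z|}\leq\frac{\gamma(y-z)}{\gamma(y)}\leq e^{C|z|}.
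\end{equation}

The following is a two-sided version, for densities, of the estimate of Ney and Spitzer \cite{NS66}. We include a proof in the form that we need.

\begin{lem}\label{lem:green}
There is $n_0\geq1$ such that the measures $U=\sum_{n\geq n_0}\mu^{*n}$ and $G^*=U*G_0=\mu^{*n_0}*G$ both lie between $c\gamma(y)\,dy$ and $C\gamma(y)\,dy$.
\end{lem}

\begin{proof}
By \eqref{eq:shift} and the compactness of $\CC$ in $\mathcal O$, the claim for $G^*$ follows from the claim for $U$. Choose $\epsilon>0$ with $(1+2\epsilon)\CC\subset\mathcal O$. For $\theta\in\CC'=(1+\epsilon)\CC$, let $\mu_\theta(dy)=e^{\theta\cdot y}\mu(dy)/\hat\mu(\theta)$, and let $m_\theta$ be its mean.

Let $p$ be the bounded density of $\mu^{*n}$, with $n$ as in (c), and take $k$ so large that $\frac{k}{k-1}(1+\epsilon)\leq1+2\epsilon$. If $y=y_1+\dots+y_k$, then $\theta\cdot y\leq\frac k{k-1}\sum_{j\neq i}\theta\cdot y_j$ for some $i$. Therefore
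\[
e^{\theta\cdot y}p^{*k}(y)\leq k\|p\|_\infty\,\hat\mu\big(\tfrac k{k-1}\theta\big)^{n(k-1)} ,
\]
and the laws $\mu_\theta^{*nk}$, $\theta\in\CC'$, have uniformly bounded densities. Set $n_0=2nk$. For $j\geq n_0$, the law $\mu_\theta^{*j}$ has a continuous density $p^\theta_j$.

The Fourier proof of the local limit theorem \cite[XV.5]{Fel} applies uniformly in $\theta\in\CC'$, for three reasons. The third moments are bounded and the covariance matrices are continuous and invertible. The $n_0$-th powers of the characteristic functions are bounded in $L^1$, by Plancherel's identity. Finally, these functions are uniformly smaller than $1$ in modulus outside any neighbourhood of $0$, because the densities $p^\theta_{n_0}$ form a compact subset of $L^1$. Thus, with $g_\theta$ the centred Gaussian density having the covariance of $\mu_\theta$,
\begin{equation}\label{eq:llt}
\sup_{\theta\in\CC',\,y\in\RR^d}\Big|j^{d/2}p_j^\theta(y)-g_\theta\Big(\frac{y-jm_\theta}{\sqrt j}\Big)\Big|\xrightarrow[j\to\infty]{}0 .
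\end{equation}
In particular $p^\theta_j\leq Cj^{-d/2}$ for all $j\geq n_0$. For $\theta\in\partial\CC$, apply this bound at $\theta'=\theta+ce/\sqrt j$, where $c$ is small and $e$ is the direction of $y-jm_\theta$. Since $j\log\hat\mu(\theta')=jm_\theta\cdot(\theta'-\theta)+O(1)$, we get
\begin{equation}\label{eq:tail}
p_j^\theta(y)=p_j^{\theta'}(y)\,\hat\mu(\theta')^je^{-(\theta'-\theta)\cdot y}\leq Cj^{-d/2}\exp\big(-c|y-jm_\theta|/\sqrt j\big).
\end{equation}

Now take $\theta=\theta(y)$ and write $y=sm_\theta$, with $c|y|\leq s\leq C|y|$. The density of $U$ at $y$ is $e^{-H(y)}\sum_{j\geq n_0}p_j^\theta(y)$. By \eqref{eq:tail}, the sum is at most $C(1+s)^{-(d-1)/2}$. By \eqref{eq:llt}, the terms with $|j-s|\leq\sqrt s$ add up to at least $cs^{-(d-1)/2}$ as soon as $|y|$ exceeds some $R$. For $|y|\leq R$, the lower bound follows from $U\geq U*\mu^{*j}$, with $j$ chosen so that $\mu^{*j}$ charges $\{|z|\geq2R\}$.
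\end{proof}

The measure $G^*$ is the contribution to $G$ of the generations $n\geq n_0$. Up to constants, the occupation density of a lineage that ends at $y$, away from its first and last generations, is
\[
\pi_y(z)=\frac{\gamma(z)\gamma(y-z)}{\gamma(y)} .
\]
Admissibility bounds the rate accumulated along this lineage. The next lemma bounds the rate accumulated along any translate of it, at a cost that is subexponential in the translation.

\begin{lem}\label{lem:shadow}
For every $\epsilon>0$ there is $C_\epsilon$ such that, for all admissible $\rho$ and all $y,a\in\RR^d$,
\[
\int\pi_y(z)\rho(z+a)\,dz\leq C_\epsilon e^{\epsilon|a|}.
\]
\end{lem}

\begin{proof}
Convolving \eqref{eq:adm} with $\mu^{*n_0}$ gives $(\rho G)*G^*\leq G^*$. Since $G\geq G^*$, Lemma \ref{lem:green} yields
\begin{equation}\label{eq:a0}
\int\pi_y(z)\rho(z)\,dz\leq C
\end{equation}
for almost every $y$, and then for every $y$ by Fatou's lemma. Since $\pi_y(z)\geq c$ for $|z-y|\leq1$, it follows that
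\begin{equation}\label{eq:ball}
\sup_y\int_{|z-y|\leq1}\rho(z)\,dz\leq C .
\end{equation}

Fix $y$, and set $n(z)=|z|\wedge|y-z|$ and
\[
\Delta(z)=H(z)+H(y-z)-H(y)=\big[H(z)-\theta(y)\cdot z\big]+\big[H(y-z)-\theta(y)\cdot(y-z)\big].
\]
Both brackets are non-negative, and $\pi_y\leq e^{-\Delta}\leq1$. Choose $L\geq2$ such that $|\theta(z+a)-\theta(z)|\leq\epsilon/3$ whenever $|z|>L|a|$. We split the integral into three parts.

\smallskip\noindent$\bullet$ On $\{n(z)\leq L(1+|a|)\}$, the integral is at most $C_\epsilon(1+|a|)^d$, by \eqref{eq:ball}.

\smallskip\noindent$\bullet$ Suppose that $n(z)>L(1+|a|)$ and $|\theta(z)-\theta(y-z)|\geq\epsilon/3$. One of $\theta(z)$ and $\theta(y-z)$ is at distance at least $\epsilon/6$ from $\theta(y)$. By compactness and uniqueness of the maximizer, there is $\delta>0$ such that $H(e)-\theta\cdot e\geq\delta$ whenever $|e|=1$, $\theta\in\CC$ and $|\theta-\theta(e)|\geq\epsilon/6$. Hence $\Delta(z)\geq\delta n(z)$. By \eqref{eq:ball}, these points contribute at most $C_\epsilon$.

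\smallskip\noindent$\bullet$ For the remaining $z$, the definition of $H$ gives
\[
\Delta(z+a)-\Delta(z)\leq\big(\theta(z+a)-\theta(y-z-a)\big)\cdot a\leq\epsilon|a| .
\]
The polynomial factors in $\pi_y(z)$ and $\pi_y(z+a)$ are comparable, so $\pi_y(z)\leq Ce^{\epsilon|a|}\pi_y(z+a)$. By \eqref{eq:a0}, these points contribute at most $Ce^{\epsilon|a|}$.
\end{proof}

\subsection{Fast individuals}

In this subsection $q>q_c$. Then $\theta\cdot\nabla\kappa(\theta)>q$ on the compact set $\partial\CC$, and we fix $q'$ with
\[
q<q'<\min_{\theta\in\partial\CC}\theta\cdot\nabla\kappa(\theta).
\]
Given $K>0$, say that $u\in\UU_t$ is \emph{fast} at time $t$ if
\begin{equation}\label{eq:fast}
H(Y^u_t-Z_w)\geq q'(t-T_w)-K
\end{equation}
for every ancestor $w$ of $u$ with $|w|\geq n_0$. We show that fast individuals carry most of the Green measure, although a family contains few of them.

\begin{lem}\label{lem:slow}
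For $K$ large enough, $\br{\one_{\{u\text{ is not fast at }t\}}}\leq G/4$.
\end{lem}

\begin{proof}
Let $\mathsf S(dz)=\int_0^\infty e^{-qt}\one_{\{H(z)<q't-K\}}M_t(dz)\,dt$. By a union bound over $w$ and the branching property, the left-hand side is at most $U*\mathsf S$. By Lemma \ref{lem:green} and \eqref{eq:shift}, the density of $U*\mathsf S$ at $y$ is at most
\[
C\gamma(y)\int(1+|z|)^de^{\theta\cdot z}\,\mathsf S(dz),\qquad\theta=\theta(y).
\]
For $0<s<1$, the indicator in $\mathsf S$ is at most $e^{s(q't-K-\theta\cdot z)}$. The $d$-th moment of an exponentially tilted version of $\chi_t$ is $O((1+t)^d)$, locally uniformly in the tilt. The last integral is thus at most
\[
Ce^{-sK}\int_0^\infty(1+t)^d\exp\big(t[\kappa((1-s)\theta)-q+sq']\big)\,dt .
\]
The bracket equals $s(q'-\theta\cdot\nabla\kappa(\theta))+O(s^2)$. For a small fixed $s$, it is negative uniformly on $\partial\CC$. Since $\gamma(y)\,dy\leq CG(dy)$, we conclude by taking $K$ large.
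\end{proof}

We fix such a $K$, and define $\mathsf F_K(dz)=\int_0^\infty\one_{\{H(z)\geq q't-K\}}M_t(dz)\,dt$. Note that this measure is not discounted.

\begin{lem}\label{lem:rare}
There is $\epsilon_0>0$ such that $\int e^{\epsilon_0|z|}\mathsf F_K(dz)<\infty$. Moreover, for any individual $w$, the expected number of descendants $u$ of $w$ that satisfy \eqref{eq:fast} at some time of their life, given $(T_w,Z_w)$, is a finite constant.
\end{lem}

\begin{proof}
On the domain of integration $t\leq(H(z)+K)/q'$, so that $\mathsf F_K(dz)\leq e^{q(H(z)+K)/q'}G(dz)$. For $0<s<1$, the set $s\CC$ is contained in the convex hull of finitely many interior points $\theta_i$ of $\CC$. Therefore
\[
\int e^{sH}\,dG\leq\sum_i\hat G(\theta_i)=\sum_i\frac1{q-\kappa(\theta_i)}<\infty .
\]
Taking $s\in(q/q',1)$ proves the first claim, for every value of $K$.

Suppose that $u$ first satisfies \eqref{eq:fast} at some time of its life. A time $t$ later, it satisfies \eqref{eq:fast} with $K+1$ in place of $K$, provided that it is still alive and its further displacement $\ell_t$ obeys $H(-\ell_t)+q't\leq1$. By the strong Markov property, the conditional mean of the time spent in this way is a constant $c>0$. The expected number of such individuals is therefore at most $\mathsf F_{K+1}(\RR^d)/c$.
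\end{proof}

We can now choose the watching rule. Each individual is \emph{marked} at birth with probability $\eta$, independently of everything else, and $\WW_t$ is the set of marked individuals that are fast at time $t$.

\begin{prop}\label{prop:fast}
For $\eta$ small enough and $B$ large enough, this rule satisfies \eqref{eq:crit} with $c_*=\eta/4$.
\end{prop}

\begin{proof}
Let $u\in\UU_t$. An individual alive at some time $s\leq t$ is either an ancestor of $u$, or belongs to the family of a sibling $w$ of some $u_j$, $1\leq j\leq|u|$. Call $w$ \emph{inner} if $n_0<j\leq|u|-n_0$, and \emph{outer} otherwise. Given the lineage of $u$, the families of these siblings are independent copies of the process, started from their birth points.

\smallskip\noindent\emph{Outer siblings.} There are at most $2n_0\nu$ of them. The family of each consists of at most $\nu^{n_0+1}$ individuals of generation less than $n_0$, together with at most $\nu^{n_0}$ families whose founders have generation at least $n_0$. By Lemma \ref{lem:rare}, the conditional expected number of individuals in outer families that are ever fast is bounded by a constant $C_1$. Let $O(u)$ be the event that one of these individuals is marked. Then
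\begin{equation}\label{eq:outer}
\br{\one_{O(u)}}\leq C_1\eta\,G .
\end{equation}

\smallskip\noindent\emph{Inner siblings.} Their families contribute to $\Lambda_t$ at most
\[
\Gamma(u)=\sum_{w\text{ inner}}\int_{T_w}^\infty\sum_{\substack{w'\in\UU_s\\ w'\text{ in the family of }w}}\one_{\{H(Y^{w'}_s-Z_w)\geq q'(s-T_w)-K\}}\,\rho(Y^{w'}_s)\,ds .
\]
Given the lineage of $u$, the term indexed by $w$ has mean $\int\rho(Z_w+a)\mathsf F_K(da)$. Let $\Pi_2=\EE\sum_{i\neq k}\delta_{(D_i,D_k)}$. This measure has all exponential moments, because there are at most $\nu$ children. The discounted mean measure of the death points of individuals of generation at least $n_0$ is $bG^*$. Decomposing at the death of $u_{j-1}$, we obtain
\[
\br{\Gamma(u)}(dy)=b\int G^*(dz)\int\Pi_2(da_1,da_2)\int\mathsf F_K(da)\,\rho(z+a_2+a)\,G^*(dy-z-a_1).
\]
By Lemma \ref{lem:green} and \eqref{eq:shift}, this measure has a density bounded by
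\[
C\gamma(y)\int\Pi_2(da_1,da_2)\,e^{C|a_1|}\int\mathsf F_K(da)\int\pi_y(z)\rho(z+a_2+a)\,dz .
\]
Lemma \ref{lem:shadow} with $\epsilon=\epsilon_0$ and Lemma \ref{lem:rare} bound this by $C\gamma(y)$. Hence
\begin{equation}\label{eq:inner}
\br{\Gamma(u)}\leq C_2\,G .
\end{equation}

\smallskip\noindent\emph{Conclusion.} Outside $O(u)$, one has $\Lambda_t\leq\int_0^t\rho(Y^u_s)\,ds+\Gamma(u)$. The mark of $u$ is independent of this upper bound, of $O(u)$ and of the event that $u$ is fast. Combining Lemma \ref{lem:slow}, \eqref{eq:outer}, \eqref{eq:adm}, \eqref{eq:inner} and Markov's inequality gives
\[
\br{\one_{\{u\in\WW_t,\ \Lambda_t\leq B\}}}\geq\eta\Big(1-\frac14-C_1\eta-\frac{1+C_2}B\Big)G .
\]
Take $\eta=1\wedge(4C_1)^{-1}$ and $B=4(1+C_2)$.
\end{proof}

\subsection{Distant targets}

In this subsection $\beta<q\leq q_c$. The Hessian of $\kappa$ is positive definite, since otherwise $\kappa$ would be affine along a line, contrary to (b). It follows that $\kappa(\theta)-\theta\cdot\nabla\kappa(\theta)$ is strictly decreasing along rays from the origin. Also, the supremum in \eqref{eq:qc} is attained when it is finite. We can therefore fix $\theta$ with
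\[
\kappa(\theta)=q,\qquad 0<m:=\theta\cdot\nabla\kappa(\theta)\leq q,\qquad\text{and}\quad m<q\ \text{ if }q<q_c .
\]
Set $\omega_u(t)=\exp(\theta\cdot Y^u_t-qt)$ and $W_t=\sum_{u\in\UU_t}\omega_u(t)$. This is a martingale with mean one. Each $W_t$ has moments of all orders, because $\#\UU_t$ and $\max_u\omega_u(t)$ do. Let $\xi$ be the L\'evy process $\theta\cdot\chi$ under the Esscher transform with parameter $\theta$, so that
\[
\EE_0\sum_{u\in\UU_t}\omega_u(t)\varphi(\theta\cdot Y^u_t)=\EE\,\varphi(\xi_t).
\]
The variable $\xi_1$ has mean $m$, positive variance and all exponential moments. By the Berry--Esseen theorem,
\[
c_n:=\sup_{s\in\RR}\PP(s\leq\xi_n<s+1)\leq Cn^{-1/2}.
\]

For integers $n\geq0$ and $k$, define
\[
W_{n,k}=\sum_{u\in\UU_n}\omega_u(n)\one_{\{k\leq\theta\cdot Y^u_n<k+1\}},\qquad s_k=\sup_{\tau}\EE_0[W_{\tau,k}],
\]
where $\tau$ ranges over integer-valued, possibly infinite, stopping times. Our aim is to show that $s_k$ is small: the weight of the population cannot be caught in a narrow slab. Let $I_n=\sum_u\omega_u(n)^2/W_n^2$, with $0/0=0$, and $J_n=\EE_0[W_nI_n]$.

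We use the inequality of von Bahr and Esseen \cite{vBE}: if $1\leq p\leq2$ and $(d_i)$ are martingale differences, then $\EE|\sum d_i|^p\leq2\sum\EE|d_i|^p$. Applied twice, as in \cite{Big92}, it gives
\begin{equation}\label{eq:vbe}
\EE_0|W_n-1|^p\leq4\,\EE_0|W_1-1|^p\sum_{j<n}e^{j(\kappa(p\theta)-pq)} .
\end{equation}

\begin{lem}\label{lem:overlap}
One has $\sum_{n<N}J_n=o(N)$ as $N\to\infty$.
\end{lem}

\begin{proof}
If $W_1=1$ almost surely, then $W_n=1$ for all $n$ and $J_n=(\EE_0\sum_u\omega_u(1)^2)^n$. This decays geometrically, since $\UU_1$ has at least two elements with positive probability.

Otherwise, on $\{W_n>0\}$ let $Q=W_{n+1}/W_n$. Given $\FF_n$, this is a convex combination of independent copies of $W_1$, with coefficients $\omega_u(n)/W_n$. Hence
\[
\EE[(Q-1)^2\mid\FF_n]=\operatorname{Var}(W_1)I_n,\qquad\EE[(Q-1)^2(1+Q)\mid\FF_n]\leq CI_n .
\]
The inequality $Q\log Q-Q+1\geq(Q-1)^2/(2+2Q)$ and the Cauchy--Schwarz inequality give $\EE[Q\log Q\mid\FF_n]\geq cI_n$. Summing over $n$ and using Jensen's inequality, we get for $1<p\leq2$
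\[
c\sum_{n<N}J_n\leq\EE_0[W_N\log W_N]\leq\frac{\log\EE_0[W_N^p]}{p-1}.
\]
By \eqref{eq:vbe}, the upper limit of the right-hand side divided by $N$ is at most $(\kappa(p\theta)-pq)^+/(p-1)$. As $p\downarrow1$, this tends to $(m-q)^+=0$.
\end{proof}

\begin{lem}\label{lem:slab}
One has $\sum_{k=0}^Ns_k^2=o(N)$. If $m<q$, then $s_k\leq Ck^{-1/2}$ for $k\geq1$.
\end{lem}

\begin{proof}
Since $\EE_0[W_\tau]\leq1$, the Cauchy--Schwarz inequality gives $s_k^2\leq\sum_n\EE_0[W_{n,k}^2/W_n]$. Set
\[
\Theta_n=\sum_{k\in\mathbb Z}\frac{W_{n,k}^2}{W_n}\leq W_n
\]
and fix an integer $j\geq1$. Given $\FF_n$, the variable $W_{n+j,k}$ is a sum of independent contributions, one for each $u\in\UU_n$, and its mean is at most $c_jW_n$. Separating squared means from variances yields
\[
\sum_k\EE[W_{n+j,k}^2\mid\FF_n]\leq W_n^2\big(c_j+I_n\EE_0[W_j^2]\big).
\]
We use this bound on the event $\{W_{n+j}\geq W_n/2\}$. On the complement $\Theta_{n+j}\leq W_n/2$, and by Chebyshev's inequality the complement has conditional probability at most $4I_n\EE_0[W_j^2]$. Therefore
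\[
\EE_0[\Theta_{n+j}]\leq2c_j+4\,\EE_0[W_j^2]\,J_n .
\]
As $j$ is arbitrary, Lemma \ref{lem:overlap} implies that $\sum_{n\leq N}\EE_0[\Theta_n]=o(N)$. Using $W_{n,k}^2/W_n\leq W_{n,k}$ for large $n$, we obtain
\[
\sum_{k=0}^Ns_k^2\leq\sum_{n\leq2(N+1)/m}\EE_0[\Theta_n]+\sum_{n\geq1}\PP(\xi_n\leq mn/2)=o(N).
\]

Now let $m<q$, and choose $p\in(1,2]$ with $\kappa(p\theta)<pq$. By \eqref{eq:vbe}, $(W_n)$ is bounded in $L^p$, so $W^*=\sup_nW_n$ is integrable. With $n'=\lfloor n/2\rfloor$, one has $\EE[W_{n,k}\mid\FF_{n'}]\leq Cn^{-1/2}W^*$. By the von Bahr--Esseen inequality,
\[
\EE_0\big|W_{n,k}-\EE[W_{n,k}\mid\FF_{n'}]\big|^p\leq C\,\EE_0\sum_u\omega_u(n')^p\leq Ce^{-cn}.
\]
Consequently
\[
s_k\leq\sum_{n\leq k/(2m)}\PP(\xi_n\geq k)+Ck^{-1/2}\EE_0[W^*]+C\sum_{n>k/(2m)}e^{-cn/p}.
\]
The first sum is exponentially small in $k$ by Chernoff's bound, and so is the last.
\end{proof}

\subsection{Comparison of the value functions}

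We now have all the ingredients of the main theorem.

\begin{thm}\label{th:hom}
Consider a homogeneous population satisfying Assumption \ref{as:hom}, and let $q>\kappa(0)$.
\begin{enumerate}
\item[(i)] If $q>q_c$, there is a finite constant $C$ such that
\[
C^{-1}\Vt(x,f)\leq\Vp(x,f)\leq\Vt(x,f)
\]
for all $x\in\RR^d$ and all rewards $f$. The lower bound already holds for the supremum over stopping times of the form \eqref{eq:tau}, with one watching rule that does not depend on $f$.
\item[(ii)] If $q\leq q_c$, there are bounded rewards $(f_L)_{L\geq1}$ with $\frac12\leq\Vt(0,f_L)\leq1$ and $\inf_L\Vp(0,f_L)=0$.
\item[(iii)] If $q<q_c$, these rewards can be chosen so that $cL^{-1/2}\leq\Vp(0,f_L)\leq CL^{-1/2}$ for large $L$, and the lower bound is achieved by a deterministic time.
\end{enumerate}
\end{thm}

\begin{proof}
Statement (i) follows from Propositions \ref{prop:crit} and \ref{prop:fast}.

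Let $q\leq q_c$, and let $N_L$ be the first integer $n$ with $\xi_n>L$. By Lorden's inequality \cite{Lor}, $\EE[\xi_{N_L}-L]\leq\EE[(\xi_1^+)^2]/m$ for all $L\geq0$. Hence there is $R$ such that $\PP(\xi_{N_L}\leq L+R)\geq1/2$ for all $L$. Take a continuous $\varphi$ with $\one_{[0,R]}\leq\varphi\leq\one_{[-1,R+1]}$, and for integers $L\geq1$ set
\[
f_L(y)=e^{\theta\cdot y}\varphi(\theta\cdot y-L).
\]
By the Esscher transform, the expected reward of a stopping time $\sigma$ of the tagged lineage is the mean of $\varphi(\xi_\sigma-L)\one_{\{\sigma<\infty\}}$. Taking $\sigma=N_L$ shows that $\frac12\leq\Vt(0,f_L)\leq1$.

Choose $R'$ such that $\PP(\sup_{t\leq1}|\xi_t|\leq R')\geq1/2$, and an integer $R''\geq R+R'+2$. For any stopping time $\tau$ of the population, the branching property gives, on $\{\tau<\infty\}$,
\[
e^{-q\tau}X_\tau f_L\leq2\,\EE\Big[\sum_{|k-L|\leq R''}W_{\lfloor\tau\rfloor+1,k}\ \Big|\ \FF_\tau\Big].
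\]
Hence $\Vp(0,f_L)\leq2\sum_{|k-L|\leq R''}s_k$. By Lemma \ref{lem:slab} and the Cauchy--Schwarz inequality, $\sum_{L=R''}^N\Vp(0,f_L)=o(N)$. This proves (ii).

The upper bound in (iii) follows from the second part of Lemma \ref{lem:slab}. For the lower bound, the central limit theorem for first passage times gives $\PP(|N_L-L/m|\leq C\sqrt L)\geq3/4$ for large $L$. Thus
\[
\sum_{|n-L/m|\leq C\sqrt L}\PP(L\leq\xi_n\leq L+R)\geq\frac14 .
\]
One of the terms is at least $cL^{-1/2}$, and it suffices to stop at the corresponding time $n$.
\end{proof}

\section{Comparison for the cell division model}\label{sec:cell}

We turn to the model of Section \ref{sec:celldef}. It is not translation invariant, and many cells have exactly the same size. The criterion of Proposition \ref{prop:crit} still applies, with a different watching rule: the controller follows the smallest cells.

\subsection{Late cells}

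Fix the initial size $x$, and set $a=2^{-\alpha}$ and $z_0=x^\alpha/(\alpha r)$. At time $t$, every cell of generation $n$ has size $y=2^{-n}xe^{rt}$. Introduce the clock $s(t)=z_0(e^{\alpha rt}-1)$. Measured by this clock, the lifetime of cell $u$ is $a^{-|u|}\ee_u$, where the $\ee_u$ are independent standard exponential variables. This is the random tree of Aldous and Shields \cite{AS88}. We describe sizes by the variable
\[
z=\frac{y^\alpha}{\alpha r}=a^n\big(z_0+s(t)\big).
\]

Let $\phi_n$ be the density on $\RR$ of $\sum_{i=0}^na^i\ee_i$, where the $\ee_i$ are independent standard exponential variables. A given cell of generation $n$ is alive when the clock shows $s$ with probability
\[
\PP\Big(\sum_{i=1}^na^i\ee_i\leq a^ns<\sum_{i=0}^na^i\ee_i\Big)=\phi_n(a^ns).
\]
For $q>r$, the contribution of generation $n$ to the Green measure is therefore
\begin{equation}\label{eq:Gn}
G_n(dz)=2^{-n(q/r-1)}\,\phi_n(z-a^nz_0)\Big(\frac{z_0}z\Big)^{q/(\alpha r)}\frac{dz}{\alpha rz}.
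\end{equation}

Say that a living cell of generation $j$ is \emph{late} at time $t$ if $s(t)>a^{-j/2}$. Given $j_0$, say that $u\in\UU_t$ is \emph{punctual} at time $t$ if none of its ancestors of generation at least $j_0$ has been late at any time up to $t$.

\begin{lem}\label{lem:late}
Let $q>r$. For $j_0$ large enough, $\br{\one_{\{u\text{ is not punctual at }t\}}}\leq G/4$.
\end{lem}

\begin{proof}
We use two properties of $\phi_k$. First, $e^w\phi_k(w)$ is non-decreasing in $w$, because the sum contains the term $\ee_0$. Hence, for $k\leq j$,
\[
\phi_j(w)=\EE\,\phi_k\Big(w-\sum_{i=k+1}^ja^i\ee_i\Big)\leq\phi_k(w)\prod_{i\geq1}(1-a^i)^{-1}.
\]
Second, $w^{-k}\phi_k(w)$ is non-increasing on $(0,\infty)$. Indeed, it is a constant multiple of the integral of $\exp(-w\sum_ia^{-i}t_i)$ over the simplex $\{t_i\geq0,\ t_0+\dots+t_k=1\}$.

Let $k=\lceil3j/4\rceil$. A cell of generation $j$ is late exactly when $w:=z-a^jz_0>a^{j/2}$. In that case $w':=z-a^kz_0$ satisfies $w(1-a^{j/4}z_0)\leq w'\leq w$. For large $j$, the two properties give
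\[
\phi_j(w)\leq C(1-a^{j/4}z_0)^{-k}\phi_k(w')\leq C\phi_k(w').
\]
By \eqref{eq:Gn}, the part $G_j^{\mathrm{late}}$ of $G_j$ due to late cells satisfies
\[
G_j^{\mathrm{late}}\leq\epsilon_jG_k,\qquad\epsilon_j=C\,2^{-(j-k)(q/r-1)} .
\]

Suppose that the ancestor $u_j$ of $u\in\UU_t$ has been late by time $t$. Either $u=u_j$ is late at time $t$, or $u_j$ was late when it divided. In the size variable $y$, these individuals contribute at most
\[
G_j^{\mathrm{late}}+\int G_j^{\mathrm{late}}(dy)\,2y^\alpha\,G(y/2,\cdot)\ \leq\ \epsilon_j\Big(G_k+\int G_k(dy)\,2y^\alpha\,G(y/2,\cdot)\Big)=\epsilon_j\sum_{n\geq k}G_n\leq\epsilon_jG .
\]
The sequence $(\epsilon_j)$ is summable because $q>r$, and the result follows.
\end{proof}

\subsection{Comparison of the value functions}

\begin{thm}\label{th:cell}
Consider the cell division model with $r,\alpha>0$, started from a cell of size $x>0$, and let $q\geq r$.
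\begin{enumerate}
\item[(i)] If $q>r$, there is a finite constant $C=C(x,q,r,\alpha)$ such that $C^{-1}\Vt(x,f)\leq\Vp(x,f)\leq\Vt(x,f)$ for all rewards $f$.
\item[(ii)] If $q=r$, there are compactly supported rewards $(f_L)_{L>x}$ with $\Vt(x,f_L)=x$ and $\Vp(x,f_L)=O(L^{-\alpha})$ as $L\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $j_0$ as in Lemma \ref{lem:late}, and so large that $\sum_{j>j_0}\sum_{l\geq1}(2a^{j/16})^l\leq1/2$. Choose a label $o$ of generation $j_0$ uniformly at random. Until $o$ is born, watch its living ancestor. Afterwards, watch the living descendants of $o$ of maximal generation. At any time all watched cells have the same size. Hence, if the lineage of $u\in\UU_t$ has been watched throughout $[0,t]$, then $\Lambda_t=\int_0^t\rho(Y^u_s)\,ds$.

Condition on the lineage of a cell $u$ that is punctual at time $t$. With probability at least $2^{-j_0}$, $o$ is an ancestor or a descendant of $u$. Suppose that this is so, and that the lineage of $u$ is not watched at some time $t'\leq t$, when its living member is $u_j$. Then some descendant $w\neq u_j$ of $o$ of generation $j$ has divided by time $t'$. It belongs to the family of the sister of $u_i$, for some $i$ with $j_0<i\leq j$. Since $s(t')\leq a^{-j/2}$, one has
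\[
\ee_{w_k}\leq a^{k-j/2}\qquad\text{for }i\leq k\leq j .
\]
These variables are independent of the lineage of $u$. At least a quarter of the indices $k\in[i,j]$ satisfy $k\geq3j/4$, and for each of them the inequality has probability at most $a^{j/4}$. There are $2^{j-i}$ choices for $w$. The conditional probability that the lineage of $u$ ever ceases to be watched on $[0,t]$ is therefore at most
\[
\sum_{j>j_0}\ \sum_{i=j_0+1}^j(2a^{j/16})^{j-i+1}\leq\frac12 .
\]
By Lemma \ref{lem:late}, \eqref{eq:adm} and Markov's inequality,
\[
\br{\one_{\{u\in\WW_t,\ \Lambda_t\leq4\}}}\geq2^{-j_0-1}\Big\langle\one_{\{u\text{ is punctual at }t,\ \int_0^t\rho(Y^u_s)ds\leq4\}}\Big\rangle\geq2^{-j_0-2}\,G .
\]
Proposition \ref{prop:crit} applies.

\smallskip
(ii) Let $f_L(y)=y\varphi(y/L)$, where $\varphi$ is continuous with values in $[0,1]$, vanishes outside $(1,3)$, and satisfies $\varphi(2)=1$. A cell $w$ of generation $n$ divides when its variable $z$ equals
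\[
z_w=a^nz_0+\sum_{k=0}^na^{n-k}\ee_{w_k}\geq\ee_w .
\]
The size of the tagged cell is thus almost surely unbounded. It has no upward jumps, so it hits $2L$. Hence $\Vt(x,f_L)=x$.

For the population, $e^{-rt}X_tf_L\leq x\sum_{u\in\UU_t}2^{-|u|}\one_{\{Y^u_t>L\}}$. If the sum is not zero, let $n$ be the largest integer with $2^{-n}xe^{rt}>L$. The sum is then the proportion of labels $w$ of generation $n$ that have not divided by time $t$. Each of these cells divides at a size larger than $L$, so that $z_w>L^\alpha/(\alpha r)$. Let $\bar\ee_k$ be the average of the $\ee_w$ over generation $k$. Then, for all $t$,
\[
e^{-rt}X_tf_L\leq\frac{x\alpha r}{L^\alpha}\,2^{-n}\sum_{|w|=n}z_w\leq\frac{x\alpha r}{L^\alpha}\Big(z_0+\frac{\sup_k\bar\ee_k}{1-a}\Big).
\]
Since $\EE[\sup_k\bar\ee_k]\leq1+\sum_k2^{-k/2}<\infty$, we get $\Vp(x,f_L)=O(L^{-\alpha})$.
\end{proof}

Theorems \ref{th:hom}(i) and \ref{th:cell}(i) extend to small initial populations. Starting from traits $x_1,\dots,x_n$, the population value is at most $\sum_i\Vt(x_i,f)$, by the proof of Proposition \ref{prop:upper}. It is at least $\max_i\Vp(x_i,f)$, so the two sides differ by a factor of at most $n\max_iC(x_i)$. We have not determined the best constant in \eqref{eq:mto}, nor the order of the loss in Theorem \ref{th:hom} at the critical value $q=q_c$.

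\end{document}
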